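\documentclass{article}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand*{\V}{\mathcal{V}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\EE}{\overline{\mathcal{E}}}
\renewcommand*{\L}{\mathcal{L}}
\newcommand*{\Lo}{\mathcal{L}^{\circ}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\A}{\mathsf{A}}
\newcommand*{\B}{\mathsf{B}}

\title{Coordinate Ascent with the Relative-Interior Rule Solves the (Incomplete) Linear Assignment Problem\\ in Smoothed Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze coordinate ascent on the dual of the incomplete linear assignment problem (ILAP), where each variable in turn is set to the midpoint of its interval of optimizers. This method has non-optimal fixed points and is regarded as a heuristic. We prove that, for all costs outside a finite union of hyperplanes, it reaches the relative interior of the set of dual optimizers after finitely many updates, from any initial point. If the costs are independent random variables with bounded range and density, the expected number of updates is polynomial, and our bound is optimal in the density up to a logarithmic factor. In the same model, the expected number of iterations of max-product belief propagation is known to be infinite on some instances. The proof combines a bound on the lengths of the steps, valid for all costs, with an isolation lemma that covers all approximate fixed points at once. The results extend to the complete linear assignment problem by making the dummy label expensive.
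\end{abstract}

\section{Introduction}

The \emph{linear assignment problem} (LAP) asks for a cheapest bijection between a set of vertices and a set of labels. In the \emph{incomplete LAP} (ILAP), vertices and labels may stay unassigned. These problems appear as subproblems in linear programming (LP) relaxations of the \emph{quadratic assignment problem} (QAP) and of its incomplete version (IQAP). Large instances of these relaxations are usually optimized by \emph{block-coordinate ascent} (BCA) in the dual.

Dlask and Savchynskyy~\cite{DS} compare three treatments of the ILAP subproblem. The strongest one runs the Hungarian method and then moves the dual solution to the relative interior of the set of optimizers. The simplest one visits the labels in turn and sets the dual variable of each to the midpoint of its interval of optimizers. We call the latter \emph{midpoint ascent}. It needs no step size, damping, or smoothing, and it obeys the relative-interior rule of~\cite{WPD}.

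A footnote in~\cite[Section~5.1]{DS} suggests that repeating the midpoint updates need not lead to the optimum, because the dual of the LAP is not solvable by coordinate ascent~\cite{DW22}. The same footnote recalls that the optimum was nevertheless often attained in experiments. We ask when midpoint ascent is exact and how long it takes.

\paragraph{Related Work}
Midpoint updates of Lagrange multipliers were used by Wedelin~\cite{Wedelin}. Fixed points of BCA with the relative-interior rule are characterized by local consistency~\cite{WPD,DW20}, and some classes of linear programs where they are optimal were found in~\cite{DW22}. Vor\'a\v{c}ek and Werner~\cite{VW} proved that a general method of this type reaches an $\varepsilon$-approximate fixed point in $O(1/\varepsilon)$ iterations, under a boundedness assumption. Their constant comes from a potential whose weights are exponential in the number of affine pieces of the objective, and the fixed point need not be optimal.

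The known guarantees for related local methods concern modified updates. The naive auction algorithm is a coordinate ascent that can stall, and it is repaired by forcing a minimum price increment~\cite{Bertsekas}. The Sinkhorn algorithm smooths the objective~\cite{Cuturi}. The rate for the bargaining dynamics of~\cite{Kanoria} relies on damping. For the midpoint iteration that balances a matrix in the maximum norm, Schulman and Sinclair~\cite{SS} obtain a polynomial bound by separating increasing and decreasing steps into two phases.

The closest results concern max-product belief propagation, which is not an ascent method. It solves the LAP in pseudopolynomial time if the optimum is unique~\cite{BSS}. Brunsch et al.~\cite{BCMR} studied it in the framework of smoothed analysis~\cite{ST}. Its number of iterations is polynomial with high probability, but the tail of this number decays only as $1/t$. The expectation is thus infinite, already for uniformly random $2\times2$ instances.

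\paragraph{Contribution}
Let $n$ be the total number of vertices and non-dummy labels and let $m$ be the number of allowed pairs between them. Suppose that the costs lie in $[0,1]$ and that those of the allowed pairs are independent, with arbitrary densities bounded by $\rho$. Our main result (Theorem~\ref{th:smoothed}) states that midpoint ascent finds an exactly optimal assignment, together with a dual solution in the relative interior of optimizers, after
\[
O\big(\rho\, m\, n^8\log(\rho n)\big)
\]
sweeps over the labels in expectation. The initial point and the order of the labels may be chosen adversarially after the costs are drawn. So the suggestion of~\cite{DS} is correct (Example~\ref{ex:stuck}), but only for a set of costs of measure zero. For arbitrary costs, we show that approximate local consistency is reached in polynomial time (Corollary~\ref{co:consistency}). To our knowledge, no polynomial bound of either kind was known for this method.

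The proof has two main ingredients. The first is a bound on the step length (Theorem~\ref{th:steps}), whose form is modeled on Hamilton's gradient estimate for the heat equation~\cite{Hamilton}. The second (Lemma~\ref{le:isolation}) builds on the isolation technique of~\cite{MVV,BV} and its version for several near-ties~\cite{RT}. These works isolate the optimum of one problem, whereas we must exclude exponentially many candidate fixed points. This is possible because the further a candidate is from feasibility, the more independent near-ties it needs.

\paragraph{Structure of the Paper}
Section~\ref{se:ilap} defines the ILAP, the method, and the relevant notion of local consistency. Section~\ref{se:consistency} shows that the method either makes progress or becomes locally consistent. Section~\ref{se:convergence} derives the results for generic and random costs. Section~\ref{se:limits} shows that the dependence on the density is necessary and discusses the IQAP.

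\section{The ILAP and Midpoint Ascent}\label{se:ilap}

As in~\cite{DS}, we have a finite set $\V$ of vertices and a finite set $\L$ of labels that contains the dummy label $\#$. Each $v\in\V$ has a set of allowed labels $\L_v\subseteq\L$ with $\#\in\L_v$ and costs $\theta_v\colon\L_v\to\R$. The ILAP is to choose an allowed label for every vertex so that the total cost is minimal and no label from $\Lo=\L\setminus\{\#\}$ is chosen twice. We put
\[
\E=\{\{v,\ell\}\mid v\in\V,\ \ell\in\L_v\setminus\{\#\}\},\qquad m=|\E|,\qquad n=|\V|+|\Lo|,
\]
and assume $m\ge1$, so that $n\ge2$.

The dual in~\cite{DS} maximizes $\sum_{v}\min_{\ell\in\L_v}(\theta_v(\ell)-\beta_\ell)+\sum_{\ell}\beta_\ell$ over $\beta\le0$, where $\beta_\#=0$. It is convenient to change signs. Define the \emph{weights} $w_{v\ell}=\theta_v(\#)-\theta_v(\ell)$ and the \emph{prices} $p_\ell=-\beta_\ell$. The \emph{value} of label $\ell\in\L_v$ for $v$ is $w_{v\ell}-p_\ell$, so the dummy label always has value~$0$. Up to a constant, the dual is then to minimize
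\begin{equation}\label{eq:F}
F(p)=\sum_{\ell\in\Lo}p_\ell+\sum_{v\in\V}u_v(p),\qquad u_v(p)=\max_{\ell\in\L_v}(w_{v\ell}-p_\ell),
\end{equation}
over $p\ge0$. We denote the minimum by $F^*$ and call $F(p)-F^*$ the \emph{gap}.

\subsection{The Updates}

Fix $\ell\in\Lo$. Each vertex $v$ with $\ell\in\L_v$ is a \emph{bidder} for $\ell$ and bids
\[
w_{v\ell}-\max_{k\in\L_v\setminus\{\ell\}}(w_{vk}-p_k).
\]
There are also two \emph{reserve bidders}, who bid $0$. Let $b_1\ge b_2\ge\cdots$ be all the bids. They do not depend on $p_\ell$, and $b_2\ge0$. As a function of $p_\ell\ge0$, the objective~\eqref{eq:F} equals, up to a constant,
\begin{equation}\label{eq:restricted}
p_\ell+\sum_i(b_i-p_\ell)^+,
\end{equation}
where $a^+=\max\{a,0\}$. Its minimizers form the interval $[b_2,b_1]$. The \emph{update} of $\ell$ sets
\begin{equation}\label{eq:update}
p_\ell:=(b_1+b_2)/2 .
\end{equation}
This is precisely the coordinate update of~\cite[Section~4.1]{DS}. A \emph{sweep} updates every label of $\Lo$ once. \emph{Midpoint ascent} starts from any $p\ge0$ and repeats sweeps, always in the same order of labels. We assume exact arithmetic. A sweep takes $O(n+m)$ operations if prefix and suffix maxima of the values are kept for each vertex.

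Scaling all weights and prices by a positive constant commutes with the updates. Unless stated otherwise, we therefore assume that \emph{all weights are at most~$1$}.

The \emph{margin} of a bidder at $\ell$ is its bid minus $p_\ell$. For a vertex, this is the value of $\ell$ minus the best value of another allowed label. The \emph{step} $\Delta$ of an update is the new price minus the old one, its \emph{radius} is $\lambda=(b_1-b_2)/2$, and its \emph{gain} $g\ge0$ is the decrease of $F$.

\begin{lemma}\label{le:update}
Every update has the following properties.
\begin{enumerate}
\item[(a)] After the update, the two largest margins at the updated label are $\lambda$ and $-\lambda$. Hence, all margins at this label have absolute value at least $\lambda$.
\item[(b)] It holds that $|\Delta|\le\lambda+g$. A bidder whose margin is negative after the update had margin at most $g$ before it.
\item[(c)] The radius and the new price lie in $[0,1]$.
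\end{enumerate}
\end{lemma}
\begin{proof}
Statement~(a) is immediate from~\eqref{eq:update}, and (c) follows from $0\le b_2\le b_1\le1$. Let $z_1\ge z_2\ge\cdots$ be the margins before the update. The minimum of~\eqref{eq:restricted} is $b_1$, so
\[
g=(-z_1)^++\sum_{i\ge2}z_i^+ .
\]
Thus $\Delta-\lambda=z_2\le g$ and $-\Delta-\lambda=-z_1\le g$. A bidder whose margin ends up negative is not a highest bidder, so its old margin is among $z_2,z_3,\ldots$
\end{proof}

By~(c), we have $0\le F^*\le F(p)\le n$ from the end of the first sweep on.

\begin{example}\label{ex:stuck}
Take three vertices, $\Lo=\{\A,\B\}$, and $w_{v\A}=w_{v\B}=1$ for all $v$. At $p=(0,0)$, all bids are zero, so this point is fixed. It is not optimal because $F(0,0)=3$ and $F(1,1)=2$.
\end{example}

\subsection{Consistent Sets}

We refer to the members of $\V\cup\Lo$ as \emph{nodes} and to the members of $\E$ as \emph{edges}. To each node $i$, we attach a \emph{half-edge} $\{i\}$ of weight $0$, which stands for leaving $i$ unassigned. Edges and half-edges are jointly called \emph{elements}, and $\EE$ is the set of all elements. Feasible assignments correspond to \emph{perfect matchings}, i.e., subsets of $\EE$ that cover each node exactly once. The ILAP seeks one of maximum weight.

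Given $p\ge0$, put $\pi_v=u_v(p)$ for $v\in\V$ and $\pi_\ell=p_\ell$ for $\ell\in\Lo$. The \emph{slack} of an element $e$ is $r_e=\sum_{i\in e}\pi_i-w_e\ge0$. A set of elements is \emph{$\tau$-tight at $p$} if all its slacks are at most $\tau$. For $x\in\R^{\EE}$, let $d_i(x)=\sum_{e\ni i}x_e$. Then
\begin{equation}\label{eq:identity}
\sum_{e}w_ex_e=\sum_i d_i(x)\pi_i-\sum_e r_ex_e .
\end{equation}
In particular, the weight of a perfect matching equals $F(p)$ minus the sum of its slacks, so this sum bounds the gap from above. The matrix of the map $d$ is the incidence matrix of a bipartite graph extended by unit columns, and so it is totally unimodular.

We call $p$ \emph{decisive} if the elements with zero slack form a perfect matching. By~\eqref{eq:identity}, this matching is then the unique optimal assignment. It is strictly complementary to $p$, so $p$ lies in the relative interior of the set of dual optimizers~\cite{Zhang}.

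\begin{remark}\label{re:stays}
A decisive point stays decisive. An unmatched label has price $0$ and only negative bids from vertices, so its update changes nothing. At a matched label, the matched vertex has a positive margin and all other bidders have negative margins. By Lemma~\ref{le:update}(a), the update preserves these signs. Hence the price stays positive and every vertex keeps its unique best label.
\end{remark}

The \emph{degree} $\deg_S(i)$ of a node $i$ in $S\subseteq\EE$ is the number of elements of $S$ that contain it. We call $S$ \emph{consistent} if it covers every node and no edge of $S$ joins a node of degree $1$ to a node of higher degree. Informally, propagating forced choices within $S$ removes nothing. We measure how far $S$ is from a perfect matching by its \emph{nullity} and its \emph{excess},
\[
\nu(S)=\dim\{x\in\R^{S}\mid d(x)=0\},\qquad k(S)=\sum_i(\deg_S(i)-2)^+ .
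\]

\begin{lemma}\label{le:structure}
Let $S$ be consistent.
\begin{enumerate}
\item[(a)] If $\nu(S)=0$, then $S$ is a perfect matching. Otherwise, $k(S)\le2\nu(S)-1$.
\item[(b)] If $\nu(S)\le1$, then $S$ contains a perfect matching.
\end{enumerate}
\end{lemma}
\begin{proof}
Nullity and excess are additive over the connected components of $S$. Call a component \emph{trivial} if it has a single element. Its nullity and excess are then zero. By consistency, all degrees in a non-trivial component are at least $2$.

Let a non-trivial component have $n'$ nodes, $f$ edges, and $h$ half-edges. Its excess is $k'=2f+h-2n'$. Its incidence matrix has rank at most $n'$, and at most $n'-1$ if $h=0$ because the graph is bipartite. Its nullity $\nu'$ thus satisfies
\[
2\nu'\ge k'+h\quad\text{if } h\ge1,\qquad\qquad 2\nu'\ge k'+2\quad\text{if } h=0 .
\]
In both cases, $2\nu'\ge k'+1$. Summing over the non-trivial components gives~(a).

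For~(b), let $\nu'=1$. If $h=0$, then $k'=0$ and the component is an even cycle. If $h\ge1$, then $(k',h)$ is $(0,2)$ or $(1,1)$ because $k'+h$ is even. In the first case, the component is a path with a half-edge at each end. In the second case, $f=n'$ and the component is an even cycle with a possibly empty pendant path that ends in the half-edge. An even cycle has a perfect matching. The remaining nodes can be paired along the path towards a half-edge, which covers the last node if necessary.
\end{proof}

\section{Reaching Local Consistency}\label{se:consistency}

In this section, the weights are arbitrary. We show that a long run of sweeps with little gain ends at a point where some consistent set is almost tight. The difficulty is that updates with no gain can still move the prices far.

\subsection{Bound on the Steps}

Our aim is Theorem~\ref{th:steps}, which says that the steps become short relative to the radii. We first need a lemma that transfers a bound on the steps of other labels to the margins at a given label.

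\begin{lemma}\label{le:margins}
Let $\psi\colon[0,\infty)\to[0,\infty)$ be non-decreasing and $1$-Lipschitz, let $\varepsilon\ge0$, and let $\ell\in\Lo$. Consider consecutive updates of pairwise distinct labels other than $\ell$. Suppose that their total gain is $\eta$ and that each of them satisfies $|\Delta|\le\psi(\lambda)+\varepsilon$. If a bidder has margin $y$ at $\ell$ before these updates and margin $z$ after them, then
\begin{equation}\label{eq:margins}
|z-y|\le\psi(|z|)+\varepsilon+\eta .
\end{equation}
The same holds if $y$ and $z$ are the $i$-th largest margins at $\ell$ before and after the updates.
\end{lemma}
\begin{proof}
The margins of reserve bidders do not change, so let the bidder be a vertex $v$. The value of $\ell$ for $v$ is constant during the updates, and we shift all values of $v$ so that it equals $0$. Call the labels in $\L_v\setminus\{\ell\}$ \emph{alternatives}. The best value of an alternative is $-y$ at the beginning and $-z$ at the end. At any moment, each alternative has either its initial or its final value.

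Suppose that $z<y$. Let $j$ be an alternative with final value $-z$. It was updated with a step of absolute value at least $y-z$. Just after this update, $j$ has value $-z$, label $\ell$ has value $0$, and every other alternative has value at most $-z$. The margin of $v$ at $j$ then has absolute value at most $|z|$. By Lemma~\ref{le:update}(a), the radius of this update is at most $|z|$, so $y-z\le\psi(|z|)+\varepsilon$.

Suppose that $z>y$. Let $J$ be the set of alternatives with initial value above $-z$. All of them get updated. We track the maximum of $-z$ and the values of the members of $J$ that have not been updated yet. This quantity decreases from $-y$ to $-z$. Consider an update at which it drops from $a$ to $a'<a$. This update changes the value of some $j\in J$ from $a$ to $-z-\sigma$ with $\sigma\ge0$, so its step is $a+z+\sigma$. Let $o$ be the best value of a label other than $j$ at this moment. Then $0\le o\le\max\{0,a'\}$. We distinguish two kinds of drops:
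\begin{itemize}
\item If $o>0$ and $o>-z-\sigma$, the margin of $v$ at $j$ is negative after the update. By Lemma~\ref{le:update}(b), the gain is at least $a-o\ge a-a'$.
\item Otherwise, $o=0$ or $0\le o\le -z-\sigma$. The new margin $-z-\sigma-o$ then has absolute value at most $|z|+\sigma$, which also bounds the radius. Hence
\[
a+z+\sigma\le\psi(|z|+\sigma)+\varepsilon\le\psi(|z|)+\sigma+\varepsilon .
\]
So the whole remaining decrease $a+z$ is at most $\psi(|z|)+\varepsilon$.
\end{itemize}
The drops that precede the first drop of the second kind (or all drops, if there is none) sum to at most $\eta$. This proves~\eqref{eq:margins}.

Finally, \eqref{eq:margins} places $y$ between $z-\psi(|z|)-\varepsilon-\eta$ and $z+\psi(|z|)+\varepsilon+\eta$. Both bounds are non-decreasing in $z$, so they remain valid after the old and new margins are sorted.
\end{proof}

\begin{theorem}\label{th:steps}
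Let $0<\gamma\le1/2$ and define
\[
c_t=(1+\gamma t/4)^{-1/2},\qquad \psi_t(s)=\min\{s,\,c_ts^{1-\gamma}\}.
\]
Consider consecutive sweeps, numbered $0,1,\ldots,T$, with total gain $G$. Then every update in sweep $t$ satisfies
\[
|\Delta|\le\psi_t(\lambda)+|\Lo|\,G .
\]
\end{theorem}
\begin{proof}
Each $\psi_t$ is concave, non-decreasing, and $1$-Lipschitz, and $\psi_t\le\psi_{t-1}$. Let $q=|\Lo|$. Number the updates by $1,2,\ldots$ and let $g_i$ be their gains. Put
\[
\eta_i=\sum_{j=\max\{1,\,i-q+1\}}^{i}g_j,\qquad\varepsilon_i=\eta_1+\dots+\eta_i,
\]
so that $g_i\le\varepsilon_i\le qG$. We prove by induction on $i$ that update $i$, if it belongs to sweep $t$, satisfies $|\Delta|\le\psi_t(\lambda)+\varepsilon_i$.

For $t=0$, this follows from Lemma~\ref{le:update} because $\psi_0(\lambda)=\lambda$ for $\lambda\le1$. Let $t\ge1$. The same label was last updated by update $i-q$, after which its two largest margins summed to zero. Just before update $i$, they equal $\Delta+\lambda$ and $\Delta-\lambda$. We apply Lemma~\ref{le:margins} to the updates in between, with $\psi_{t-1}$, $\varepsilon_{i-1}$, and total gain $\eta_i-g_i$. Averaging~\eqref{eq:margins} over the two largest margins yields
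\begin{equation}\label{eq:recursion}
|\Delta|\le H(|\Delta|)+\varepsilon_i-g_i,\qquad\text{where}\quad H(s)=\frac{\psi_{t-1}(\lambda+s)+\psi_{t-1}(|\lambda-s|)}{2}.
\end{equation}
The function $H$ is $1$-Lipschitz and, by concavity of $\psi_{t-1}$, non-increasing on $[0,\lambda]$.

Put $s=|\Delta|-\varepsilon_i$. We need $s\le\psi_t(\lambda)$ and may assume $s>0$. From $|\Delta|\le\lambda+g_i$, we get $s\le\min\{|\Delta|,\lambda\}$ and
\[
H(|\Delta|)\le H(\min\{|\Delta|,\lambda\})+g_i\le H(s)+g_i .
\]
Hence, \eqref{eq:recursion} gives $s\le H(s)$. All non-constant even terms in the binomial series of $(1+a)^{1-\gamma}$ have negative coefficients, so for $a\in[0,1]$,
\[
\frac{(1+a)^{1-\gamma}+(1-a)^{1-\gamma}}{2}\le1-\frac{\gamma(1-\gamma)}{2}a^2\le1-\frac{\gamma}{4}a^2 .
\]
With $a=s/\lambda$, we obtain
\[
s\le c_{t-1}\lambda^{1-\gamma}\Big(1-\frac\gamma4\,(s/\lambda)^2\Big).
\]
Suppose that $s>c_t\lambda^{1-\gamma}$. Then $s/\lambda>c_t$ due to $\lambda\le1$, and so
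\[
c_t<c_{t-1}(1-\gamma c_t^2/4)=c_t^2/c_{t-1}.
\]
This contradicts $c_t<c_{t-1}$. Therefore $s\le\min\{\lambda,c_t\lambda^{1-\gamma}\}=\psi_t(\lambda)$.
\end{proof}

\subsection{Obtaining a Consistent Set}

We now turn short steps into a consistent set by leaf removal in the manner of Karp and Sipser~\cite{KS}. The errors of the individual removals only add up, which keeps the bound polynomial. For $0<\tau\le1$, define
\[
N(\tau)=\big\lceil4096\,n^2\log_2(4/\tau)\big\rceil+1 .
\]

\begin{theorem}\label{th:window}
Let $0<\tau\le1$. Suppose that $N(\tau)$ consecutive sweeps have total gain at most $\tau/(8n^2)$ and end at $p$. Then there is a consistent set $S$ that is $\tau$-tight at $p$ and has the following property: if $S$ is a perfect matching, then $p$ is decisive.
\end{theorem}
\begin{proof}
Put $\varepsilon=\tau/n$, $\gamma=1/\log_2(4/\tau)$, and $T=N(\tau)-1$. Then $\tau^{-\gamma}\le2$ and $c_T\le1/(32n)$, so
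\[
\psi_T(s)\le c_T\,\tau^{-\gamma}\max\{s,\tau\}\le\frac{s}{16n}+\frac{\varepsilon}{16}.
\]

\emph{Margins at $p$.} Fix $\ell\in\Lo$ and apply Lemma~\ref{le:margins} to the updates that follow the last update of $\ell$. Their steps are bounded by Theorem~\ref{th:steps}. If $G$ denotes the total gain of the sweeps, the additive errors sum to at most $(|\Lo|+1)G\le nG\le\varepsilon/8$. Thus, the margin $y$ of a bidder right after the last update of $\ell$ and its margin $z$ at $p$ satisfy
\begin{equation}\label{eq:drift}
|z-y|\le\frac{|z|}{16n}+\frac{3\varepsilon}{16},
\end{equation}
and the same holds for the sorted margins. Let $z_1\ge z_2$ be the two largest margins at $\ell$ for the prices $p$. By Lemma~\ref{le:update}(a) and~\eqref{eq:drift},
\[
|z_1+z_2|\le\frac{|z_1|+|z_2|}{16n}+\frac{3\varepsilon}{8}.
\]
If $\min\{z_1,-z_2\}\le\tau$, then $|z_1|+|z_2|\le|z_1+z_2|+2\tau$, and the last inequality gives $|z_1+z_2|\le\varepsilon$. Otherwise, both $z_1$ and $-z_2$ exceed $\tau$. In either case, $z_1\ge-\varepsilon$, $z_2\le\varepsilon$, and for every $s\le\tau$,
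\begin{equation}\label{eq:transfer}
z_1>s\implies-z_2>s-\varepsilon,\qquad\qquad -z_2>s\implies z_1>s-\varepsilon .
\end{equation}

\emph{Slacks at $p$.} If vertex $v$ has margin $z$ at $\ell$, then the edge $\{v,\ell\}$ has slack $(-z)^+$ and the smallest slack of another element at $v$ is $z^+$. The half-edge of $\ell$ has slack $(-z)^+$ where $z=-p_\ell$ is the margin of the reserve bidders.

We select an element $e_i$ at each node $i$. For a vertex, we take an element with zero slack. For a label, we take the edge to a highest bidder, or the half-edge if that is a reserve bidder. All selected elements have slack at most $\varepsilon$. For $\varepsilon\le s\le\tau$, we claim the following.
\begin{itemize}
\item[$(*)$] If $e_i=\{i,j\}$ is an edge and all other elements at $i$ have slack above $s$, then all other elements at $j$ have slack above $s-\varepsilon$.
\end{itemize}
If $i$ is a label, the assumption says that $-z_2>s$ at $i$. By~\eqref{eq:transfer}, the margin $z_1$ of $j$ exceeds $s-\varepsilon$, as required. If $i$ is a vertex, its margin at $j$ exceeds $s\ge\varepsilon\ge z_2$, so it is the largest margin $z_1$. By~\eqref{eq:transfer}, $-z_2>s-\varepsilon$, as required.

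\emph{Leaf removal.} Let $S$ initially consist of all elements with slack at most $\tau$. While $S$ has an edge $\{i,j\}$ with $\deg_S(i)=1<\deg_S(j)$, remove all other elements at $j$. Each round creates a new isolated edge, which is never removed later, so there are at most $n/2$ rounds.

We show by induction that, after $k\le n/2$ rounds, all elements outside $S$ have slack above $\tau-k\varepsilon$. Since $\tau-k\varepsilon\ge\varepsilon$, this statement implies that all selected elements are still in $S$. The edge $\{i,j\}$ used in the next round is then $e_i$, and $(*)$ with $s=\tau-k\varepsilon$ gives the inductive step. The final set $S$ covers all nodes, so it is consistent, and it is $\tau$-tight.

Suppose that $S$ is a perfect matching. The elements outside $S$ have slack above $\varepsilon$. The element of $S$ at a vertex $v$ is $e_v$ and has zero slack. It remains to consider a label $\ell$ whose half-edge is in $S$. Every vertex bidding for $\ell$ has margin below $-\varepsilon$ at $p$. By~\eqref{eq:drift}, its margin right after the last update of $\ell$ was negative. The largest margin at that moment, which is non-negative, thus belonged to a reserve bidder. Hence $p_\ell=0$, and $p$ is decisive.
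\end{proof}

The total gain after the first sweep is at most $n$, so at most $8n^3/\tau$ disjoint runs of later sweeps can each gain more than $\tau/(8n^2)$. This gives the following bound.

\begin{corollary}\label{co:consistency}
For any weights at most $1$ and any $0<\tau\le1$, midpoint ascent visits a point with a $\tau$-tight consistent set within $O(n^5\tau^{-1}\log(2/\tau))$ sweeps.
\end{corollary}

\section{Convergence to a Relative-Interior Solution}\label{se:convergence}

The speed of the method depends on how tight the consistent sets with positive nullity can be. For $j\in\{1,2\}$, let $\delta_j$ be the infimum of all $\tau\in[0,1]$ such that some consistent set with nullity at least $j$ is $\tau$-tight at some $p\ge0$. If there is no such $\tau$, put $\delta_j=1$. These numbers depend only on the instance, and $\delta_1\le\delta_2$.

\subsection{Generic Costs}

\begin{theorem}\label{th:deterministic}
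The following holds for every initial point and every order of the labels.
\begin{enumerate}
\item[(a)] If $\delta_2>0$ and $0<\varepsilon\le1$, the gap is at most $\varepsilon$ after
\[
O\Big(n^5\Big(\frac1{\delta_2}\log\frac2{\delta_2}+\log^2\frac{n}{\varepsilon}\Big)\Big)\text{ sweeps.}
\]
\item[(b)] If $\delta_1>0$, the current point is decisive after
\[
O\Big(n^5\Big(\frac1{\delta_2}\log\frac2{\delta_2}+\log^2\frac{n}{\delta_1}\Big)\Big)\text{ sweeps.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After the first sweep, the gap is at most $n$. We divide the later sweeps into phases. A phase that starts with gap $\Gamma>0$ consists of $N(\tau)$ sweeps, where $\tau=\frac12\min\{\delta_2,\Gamma/n\}$.

Each phase gains more than $\tau/(8n^2)$. Otherwise, Theorem~\ref{th:window} gives a $\tau$-tight consistent set at its end. This set has nullity at most $1$ because $\tau<\delta_2$, so it contains a perfect matching by Lemma~\ref{le:structure}. The final gap is then at most $n\tau\le\Gamma/2$. The phase has thus gained at least $\Gamma/2\ge n\tau$, a contradiction.

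A phase with $\Gamma\ge n\delta_2$ gains more than $\delta_2/(16n^2)$. There are at most $16n^3/\delta_2$ such phases, each with $O(n^2\log(2/\delta_2))$ sweeps. Any other phase multiplies the gap by at most $1-1/(16n^3)$. Hence, $O(n^3\log(n/\varepsilon))$ of these start with $\Gamma>\varepsilon$, and each of them has $O(n^2\log(n/\varepsilon))$ sweeps. This proves~(a).

For~(b), put $\tau=\delta_1/2$ and apply~(a) with $\varepsilon=\tau/(8n^2)$. The next $N(\tau)$ sweeps gain at most $\varepsilon$, so Theorem~\ref{th:window} applies to them. The resulting set $S$ has nullity $0$ because $\tau<\delta_1$. By Lemma~\ref{le:structure}, it is a perfect matching. The point is therefore decisive, and it remains so by Remark~\ref{re:stays}.
\end{proof}

We call the costs \emph{generic} if $\sum_ew_e\chi_e\neq0$ for every non-zero $\chi\in\{-1,0,1\}^{\EE}$ with $d(\chi)=0$. No such $\chi$ is supported on half-edges alone, so the non-generic costs form a finite union of hyperplanes.

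\begin{corollary}\label{co:generic}
For generic costs, midpoint ascent reaches the relative interior of the set of dual optimizers after finitely many updates. From then on, the best labels of the vertices form the unique optimal assignment.
\end{corollary}
\begin{proof}
By total unimodularity, a set with positive nullity supports a non-zero $\chi\in\{-1,0,1\}^{\EE}$ with $d(\chi)=0$. If the set is $\tau$-tight, then $|\sum_ew_e\chi_e|\le|\EE|\,\tau$ by~\eqref{eq:identity}. There are finitely many such vectors, so $\delta_1>0$.
\end{proof}

\subsection{Random Costs}

The sums $\sum_ew_e\chi_e$ can be exponentially small even for random costs, simply because there can be exponentially many of them. The proof of Corollary~\ref{co:generic} therefore gives no polynomial bound. In the next lemma, we instead group the consistent sets by their degree vectors. A set with nullity $\nu$ has one of at most $n^{2\nu}$ such vectors and forces $\nu$ independent near-ties.

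\begin{lemma}\label{le:isolation}
Let the weights $w_e$, $e\in\E$, be independent random variables with densities bounded by $\rho$. Then, for $j\in\{1,2\}$ and $0<\tau\le1$,
\[
\Pr[\delta_j<\tau]\le(36\,\rho\,m\,n^3\tau)^j .
\]
\end{lemma}
\begin{proof}
Suppose that $\delta_j<\tau$. Then some consistent set $S$ with nullity $\nu\ge j$ is $\tau$-tight at some $p\ge0$. Define $x\in\R^{\EE}$ to be $1$ on the trivial components of $S$, $1/2$ on the other elements of $S$, and $0$ outside $S$. The vector $D=d(x)$ satisfies
\[
D_i=1+\tfrac12(\deg_S(i)-2)^+ .
\]
By Lemma~\ref{le:structure}, the numbers $2(D_i-1)$ are non-negative integers with sum at most $2\nu-1$. Thus, for a given $\nu$, there are at most $\sum_{k<2\nu}n^k\le n^{2\nu}$ possible vectors $D$, and each has $\sum_iD_i\le n+\nu$.

The incidence columns of the half-edges in $S$ are linearly independent. Extend them to a basis of the columns of $S$ and let $I$ be the set of non-basic elements. Then $I\subseteq\E$ and $|I|=\nu$. The element of a trivial component belongs to every basis, so $x_e=1/2$ for all $e\in I$.

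For each $e\in I$, total unimodularity gives a vector $\chi^e\in\{-1,0,1\}^{\EE}$, supported on $S$, with $d(\chi^e)=0$, $\chi^e_e=1$, and $\chi^e_f=0$ for $f\in I\setminus\{e\}$. The vectors $x$ and $x+\chi^e/2$ are non-negative, supported on $S$, and mapped to $D$ by $d$. Denote their restrictions to $I$ by $\xi^0$ and $\xi^e$. All entries of these restrictions are $1/2$, except that $\xi^e_e=1$. For $\xi$ equal to any of them, define
\[
h(\xi)=\max\Big\{\sum_{f\notin I}w_fx'_f\;\Big|\;x'\ge0,\ d(x')=D,\ x'|_I=\xi\Big\}.
\]
These numbers are determined by $D$, $I$, and the weights outside $I$. They do not otherwise depend on $S$ or $p$.

Let $Y=\sum_iD_i\pi_i$. By~\eqref{eq:identity}, every $x'\ge0$ with $d(x')=D$ has weight at most $Y$. If $x'$ is supported on $S$, its weight is at least $Y-\tau(n+\nu)$ because $\sum_fx'_f\le\sum_iD_i$. Consequently, $h(\xi)+\sum_{f\in I}w_f\xi_f$ lies in $[Y-\tau(n+\nu),\,Y]$ both for $\xi=\xi^0$ and for $\xi=\xi^e$. Subtracting gives
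\begin{equation}\label{eq:interval}
\forall e\in I:\quad\big|w_e-2\big(h(\xi^0)-h(\xi^e)\big)\big|\le2\tau(n+\nu).
\end{equation}

Now fix $\nu$, $D$, and $I$ for which these maxima are over non-empty sets, which is a condition not involving the weights. Condition on the weights outside $I$. Then~\eqref{eq:interval} confines $\nu$ independent variables to fixed intervals, so it has probability at most $(4\rho\tau(n+\nu))^\nu$. We have $\binom m\nu\le(3m/\nu)^\nu$ and $(n+\nu)/\nu\le3n/2$. The union bound over $D$ and $I$ thus gives at most
\[
n^{2\nu}\binom m\nu\big(4\rho\tau(n+\nu)\big)^\nu\le Q^\nu,\qquad Q=18\,\rho\,m\,n^3\tau .
\]
If $Q\le1/2$, then $\sum_{\nu\ge j}Q^\nu\le(2Q)^j$. If $Q>1/2$, the claim is trivial.
\end{proof}

We can now state the main result, which we do without normalizing the weights.

\begin{theorem}\label{th:smoothed}
Fix the allowed labels and the costs $\theta_v(\#)$. Let the other costs be independent random variables with densities bounded by $\rho$ and with $\theta_v(\#)-\theta_v(\ell)\le C$, where $C\rho\ge1$. Let $T$ be the least number of sweeps after which midpoint ascent is at a decisive point for every initial point and every order of the labels. Then
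\[
\mathbb{E}[T]=O\big(C\rho\,m\,n^8\log(C\rho n)\big).
\]
\end{theorem}
\begin{proof}
After division by $C$, the weights are at most $1$ and have densities bounded by $C\rho$. Put $R=36\,C\rho\,mn^3$. By Lemma~\ref{le:isolation}, for all integers $i\ge0$,
\[
\Pr[1/\delta_2>2^iR]\le4^{-i},\qquad\Pr[1/\delta_1>2^iR]\le2^{-i}.
\]
In particular, $\delta_1>0$ almost surely. Summing over dyadic ranges, we obtain
\begin{align*}
\mathbb{E}\Big[\frac1{\delta_2}\log\frac2{\delta_2}\Big]&\le R\log(2R)+\sum_{i\ge0}4^{-i}\,2^{i+1}R\log(2^{i+2}R)=O(R\log R),\\
\mathbb{E}\Big[\log^2\frac n{\delta_1}\Big]&\le\log^2(nR)+\sum_{i\ge0}2^{-i}\log^2(2^{i+1}nR)=O(\log^2R).
\end{align*}
The claim follows from Theorem~\ref{th:deterministic}(b) and $m\le n^2$.
\end{proof}

\begin{remark}
The expectation is finite because a single near-tie costs only a polylogarithmic number of sweeps. The term of order $1/\delta_2$ needs two simultaneous near-ties, which are much less likely. Belief propagation is slowed down already by one near-tie between the two best assignments~\cite{BCMR}.
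\end{remark}

The randomness can also be supplied by the algorithm.

\begin{corollary}\label{co:perturb}
Consider any ILAP instance with $\theta_v(\#)-\theta_v(\ell)\le C$ and let $0<\varepsilon\le C$. Add an independent uniform number from $[0,\varepsilon]$ to each non-dummy cost and run midpoint ascent until the point is decisive. This takes $O\big((C/\varepsilon)\,mn^8\log(Cn/\varepsilon)\big)$ sweeps in expectation. For the original costs, the resulting assignment and dual solution are both within $|\V|\,\varepsilon$ of the optimum. If the costs are integers and $\varepsilon\le1/n$, the assignment is optimal.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:smoothed} with $\rho=1/\varepsilon$. The perturbation decreases the weight of each assignment, as well as each value of $F$, by an amount in $[0,|\V|\,\varepsilon]$. For $\varepsilon\le1/n$, this is less than~$1$.
\end{proof}

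\begin{remark}
A feasible complete LAP with costs in $[0,C]$, $C>0$, has the same optimal assignments as the ILAP with $\theta_v(\#)=nC$. Theorem~\ref{th:smoothed} and Corollary~\ref{co:perturb} thus apply to this formulation of the LAP with $C$ replaced by $nC$.
\end{remark}

\section{Tightness and the Incomplete QAP}\label{se:limits}

\subsection{Dependence on the Density}

A perturbation of Example~\ref{ex:stuck} shows that Theorem~\ref{th:smoothed} is optimal in $\rho$ up to the logarithmic factor.

\begin{proposition}
Take three vertices and two non-dummy labels, with all six weights in $[1-1/\rho,\,1]$. Started at $p=0$, midpoint ascent needs at least $(\rho-3)/2$ sweeps to reach an optimum.
\end{proposition}
\begin{proof}
Every bid for one label exceeds the price of the other label by at most $1/\rho$. After $t$ sweeps, the smaller price $s$ is therefore at most $2t/\rho$, and
\[
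F(p)\ge2s+3(1-1/\rho-s)\ge3-(2t+3)/\rho .
\]
On the other hand, $F^*\le F(1,1)=2$.
\end{proof}

\subsection{The ILAP Subproblem of the IQAP}

In the dual LP relaxation of the IQAP~\cite[Section~4]{DS}, the ILAP subproblem has reparametrized costs $\theta^\phi$, where $\phi$ are the dual variables associated with the pairwise costs. For fixed $\phi$, Corollary~\ref{co:perturb} allows us to solve this subproblem to any accuracy by midpoint updates alone. However, the perturbation must be applied to $\theta^\phi$. Perturbing the input is not enough, because optimization over $\phi$ can create exact ties.

\begin{example}
Take three mutually adjacent vertices with labels $\{\A,\B,\#\}$. Let $\theta_v(\#)=1$ and $\theta_{uv}(\A,\A)=\theta_{uv}(\B,\B)=1$, and let all other costs be zero. For $\beta=0$, optimization over $\phi$ is dual to minimizing the expected cost over distributions $\mu_v$ and $\mu_{uv}$ with agreeing marginals. The only solution with zero cost has $\mu_v(\A)=\mu_v(\B)=1/2$ and $\mu_{uv}(\A,\B)=\mu_{uv}(\B,\A)=1/2$. It remains the unique optimum under all sufficiently small changes of the costs.

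For each such instance, a strictly complementary $\phi$ satisfies $\theta^\phi_v(\A)=\theta^\phi_v(\B)<\theta^\phi_v(\#)$ for all $v$. In the ILAP subproblem, all bids at $p=0$ are then zero, so midpoint updates change nothing. Yet raising both prices by the same small amount decreases $F$.
\end{example}

Our results are thus compatible with the advantage of exact ILAP updates that was observed in~\cite{DS}. By Corollary~\ref{co:generic}, an exact update can improve a fixed point of the midpoint updates only if the current costs $\theta^\phi$ are non-generic.

\section{Conclusion}

We showed that midpoint ascent, without any modification, is an exact algorithm for the ILAP with generic costs and that its smoothed complexity is polynomial in expectation. For such costs, the coordinate updates produce a relative-interior solution by themselves. For arbitrary costs, they reach approximate local consistency in polynomial time, and a random perturbation removes the non-optimal fixed points.

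We did not optimize the exponent of $n$, and our bounds do not make the method competitive with the Hungarian method. The true dependence on $n$ remains open. It is also open whether an analog of Theorem~\ref{th:steps} holds when the updates are interleaved with those of the pairwise variables of the IQAP.

\end{document}
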